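\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Exp}{\mathrm{Exp}}

\begin{document}

\title{Asymptotic Class Envy-freeness of Round-Robin\\ under PDF-Bounded Utilities: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who belong to $k$ classes of sizes $n_1,\dots,n_k$ are to be matched with $m$ items. Their utilities are independent, with a density on $[0,1]$ that lies between two positive constants. The main theorem of Yokoyama and Igarashi~\cite{YI} states that, under three conditions on $m$, $k$ and the class sizes, the round-robin algorithm returns a class envy-free and non-wasteful matching with probability tending to $1$. We give a short proof of this theorem. It uses a coupling to compare both a class's own bundle and a rival's bundle with a bundle of independently drawn items. The proof shows that if $m\ge k\max_p n_p$ and the smallest class has $n_{\min}\ge2$ agents, then the failure probability is $O(k^2(\log n_{\min})^2/\sqrt{n_{\min}})$. This remains true when different agents have different distributions with the same density bounds.
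\end{abstract}

\section{Introduction}

When housing or medical supplies are handed out, each recipient gets at most one unit, but the outcome is often judged by how it treats whole communities. Benabbou et al.~\cite{BCEZ} modelled this as a matching problem in which the agents are grouped into classes. A class values a set of items by the best matching of those items to its members. A matching is \emph{class envy-free} if no class values the items of another class above what it receives.

In the worst case, envy can be avoided only by throwing useful items away. Yokoyama and Igarashi~\cite{YI} therefore studied random utilities and the \emph{round-robin algorithm}, in which the classes take turns choosing an item of largest marginal value. Their main theorem, restated as Corollary~\ref{cor:YI} below, gives conditions on the distribution, the number of items, and the number and sizes of the classes under which the output is class envy-free and non-wasteful with high probability.

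\paragraph{Our contributions.}
We give a simpler proof of that theorem. The argument in~\cite{YI} has four parts: an auxiliary-vertex formula for expected marginal weights, separate estimates for the expected values of two bundles, two expansion arguments that exclude light edges, and variance bounds for the output of the algorithm. We replace them with one comparison.

Fix a class, and take as a benchmark its value for $b$ independently drawn items, where $b$ is the size of the largest class. The bundle of a rival is stochastically no better than the benchmark. The class's own bundle is better by a definite margin, because its picks can be simulated from the $b$ benchmark items by rescaling exponential random variables, and the simulation only improves each item. It remains to show that the benchmark fluctuates by less than the margin. This concerns a matrix with independent entries, and a crude estimate is enough.

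The resulting Theorem~\ref{thm:main} is stronger than the original. It assumes $m\ge k\max_p n_p$ and independent utilities whose densities have common positive lower and upper bounds. Its failure probability vanishes whenever $n_{\min}\to\infty$ and $k^2(\log n_{\min})^2=o(\sqrt{n_{\min}})$. It needs no lower bound on $k$ and no balance between the class sizes. It also lets the distribution depend on the agent, a case raised in the conclusion of~\cite{YI}. Beyond elementary probability, we use only the Chernoff bound and the Efron--Stein inequality.

\subsection{Related Work}

\paragraph{Asymptotic fair division.}
The study of envy-freeness under random additive utilities began with Dickerson et al.~\cite{DGKPS}. Manurangsi and Suksompong~\cite[Lemma~3.2]{MS} analyzed round-robin in that setting by observing that an agent's utilities for the remaining items stay independent, conditioned to lie below a threshold. Section~\ref{sec:picks} adapts their observation, with one threshold for each member of a class. Bai and G\"olz~\cite{BG} treated additive agents with different distributions. Benad\`e et al.~\cite{BHPV} and Manurangsi~\cite{Man} proved existence results for non-additive valuations with randomly renamed items. Those results do not cover the algorithm studied here.

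\paragraph{Class envy-free matchings.}
The closest work is~\cite{YI}. From it we take the distributional model, the algorithm, and the plan of finishing with the Efron--Stein and Chebyshev inequalities. We do not rely on any of its lemmas.\footnote{One of them needs a correction in the version of February 2025. For $r=1$, two left vertices, one right vertex and independent uniform weights, the two sides of the identity in~\cite[Lemma~11]{YI} are $2/3$ and $1/3$.}

\paragraph{Random assignment.}
Subtracting known lower bounds from exponential costs and invoking memorylessness is a standard device in this area; see~\cite{BCR,LW,NPS}. Our thresholds act as dual variables, whose use in the probabilistic analysis goes back to Karp~\cite{Karp}. The link between dual variables and the marginal contributions of agents, which motivates Section~\ref{sec:conc}, is also classical~\cite{Leonard}. Much sharper information on fluctuations than our Lemma~\ref{lem:conc} is available for the classical square assignment problem; see Talagrand~\cite[Section~10]{Tal} and Mordant~\cite{Mor}.

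\section{Model}\label{sec:model}

A set of $n$ agents is partitioned into classes $N_1,\dots,N_k$ of sizes $n_1,\dots,n_k$, and $n_{\min}=\min_p n_p$. There is a set $I$ of $m$ items, and agent $i$ has utility $u_i(j)\in[0,1]$ for item $j$. The weight of a matching between agents and items is the sum of the utilities on its edges. We write $M(N_p)$ for the set of items that a matching $M$ gives to class $p$.

\begin{definition}[Assignment valuation]
For $J\subseteq I$, the value $v_p(J)$ is the largest weight of a matching between $N_p$ and $J$. The \emph{marginal value} of an item $j$ for $J$ is $v_p(J\cup\{j\})-v_p(J)$.
\end{definition}

Utilities are non-negative, so $v_p(J)$ is attained by a matching with $\min(n_p,|J|)$ edges. We call such a matching \emph{optimal}. The round-robin algorithm matches each class optimally to its bundle, and we state the next two definitions for matchings of this kind.

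\begin{definition}[Class envy-freeness]
Class $p$ \emph{envies} class $q$ if $v_p(M(N_p))<v_p(M(N_q))$. The matching $M$ is \emph{class envy-free} if this happens for no pair of classes.
\end{definition}

\begin{definition}[Non-wastefulness]
An item $j$ is \emph{wasted} if it has positive marginal value for the bundle of some class, and it is either unallocated or held by a class $q$ with $v_q(M(N_q)\setminus\{j\})=v_q(M(N_q))$. The matching $M$ is \emph{non-wasteful} if it has no wasted item.\footnote{This follows the wording of~\cite[Definition~3]{YI}. The formula printed there has $v_p$ in place of the owner's valuation $v_q$.}
\end{definition}

\paragraph{Distributions.}
A distribution on $[0,1]$ is \emph{$(\alpha,\beta)$-PDF-bounded} if it has a density with values in $[\alpha,\beta]$, where $0<\alpha\le1\le\beta$. All utilities are independent, and those of agent $i$ have an $(\alpha,\beta)$-PDF-bounded distribution $\mathcal D_i$ with distribution function $F_i$. Almost surely, all utilities are positive and distinct matchings have distinct weights, so we ignore ties. We write $\Exp(\lambda)$ for the exponential distribution with rate $\lambda$. Except in Corollary~\ref{cor:YI}, the constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$.

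\paragraph{Known results.}
Greedy choice is optimal for an assignment valuation. This is a form of the nesting lemma~\cite{BCR,Was}, and Appendix~\ref{app} contains the short standard proof.

\begin{lemma}\label{lem:greedy}
Let $J$ be a set of at least $n_p$ items, and let $A_0=\emptyset$. For $r=1,\dots,n_p$, let $A_r$ be obtained from $A_{r-1}$ by adding an item of $J\setminus A_{r-1}$ of largest marginal value for class $p$. Then $v_p(A_r)$ is the largest weight of an $r$-edge matching between $N_p$ and $J$. In particular, $v_p(A_{n_p})=v_p(J)$.
\end{lemma}

We also use two inequalities from~\cite[Chapters~2 and~3]{BLM}. By the \emph{Chernoff bound}, a binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$. The \emph{Efron--Stein inequality} concerns bounded functions $V,V_1,\dots,V_a$ of independent random vectors $\xi_1,\dots,\xi_a$. If $V_i$ does not depend on $\xi_i$ for each $i$, then $\Var[V]\le\sum_i\E[(V-V_i)^2]$.

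\section{Round-Robin Algorithm}

We prove the following two statements. The non-wastefulness in the first also appears in~\cite[Proposition~8]{YI}.

\begin{proposition}\label{prop:nw}
Suppose that $m\ge n$ and all utilities are positive. In the round-robin algorithm, each class $p$ takes one item in each of the rounds $1,\dots,n_p$ and none later, and the output is non-wasteful.
\end{proposition}

\begin{theorem}\label{thm:main}
Suppose that every $\mathcal D_i$ is $(\alpha,\beta)$-PDF-bounded, that $m\ge k\max_p n_p$, and that $n_{\min}\ge2$. Then the output of the round-robin algorithm is class envy-free and non-wasteful with probability
\[
1-O\left(\frac{k^2(\log n_{\min})^2}{\sqrt{n_{\min}}}\right).
\]
\end{theorem}

The theorem of Yokoyama and Igarashi follows at once.

\begin{corollary}[{\cite[Theorem~9]{YI}}]\label{cor:YI}
Suppose that all agents have the same $(\alpha,\beta)$-PDF-bounded distribution and that
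\begin{itemize}
\item[\rm(a)] $m\ge k\max_p(n_p+2)$,
\item[\rm(b)] $n\le C\,n_{\min}^{5/4}$ for a constant $C>0$, and
\item[\rm(c)] $k>\max\bigl(\frac1{2\alpha},\frac{\beta}{\alpha^2}\bigr)$ and $k^2=O(n^{1/6})$.
\end{itemize}
Then the output of the round-robin algorithm is class envy-free and non-wasteful with probability tending to $1$ as $n\to\infty$.
\end{corollary}

\begin{proof}
By (b), $\sqrt{n_{\min}}\ge(n/C)^{2/5}$. By (a), Theorem~\ref{thm:main} applies for large $n$. By (c), the failure probability is $O(n^{1/6-2/5}(\log n)^2)=o(1)$.
\end{proof}

\paragraph{Algorithmic description.}
All bundles start empty. In each round, the classes $1,\dots,k$ move in this order. On its turn, a class takes a remaining item of largest marginal value for its bundle if that value is positive, and passes otherwise. The algorithm stops when no remaining item has positive marginal value for any class. Each class is then matched optimally to its bundle.

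\begin{proof}[Proof of Proposition~\ref{prop:nw}]
While class $p$ holds fewer than $n_p$ items, one of its agents is unmatched, so every further item has positive marginal value. Once it holds $n_p$ items, it wants no more, by Lemma~\ref{lem:greedy} applied to its bundle together with the remaining items. Since $m\ge n$, the items do not run out early. No unallocated item is wasted, by the stopping rule. No allocated item is wasted, because by the first sentence it has positive marginal value for the rest of its owner's bundle.
\end{proof}

\subsection{Outline of the Proof}

Fix a class $p$, number its agents $1,\dots,a$, where $a=n_p$, and put $b=\max_q n_q$. We look at all items from the viewpoint of this class. Let
\[
g_i(x)=F_i^{-1}(e^{-x})\qquad(x\ge0).
\]
This function is continuous and strictly decreasing. For $0\le\varepsilon\le x$, it satisfies
\begin{equation}\label{eq:g}
1-g_i(x)\le\frac x\alpha
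\qquad\text{and}\qquad
g_i(x-\varepsilon)\ge\Bigl(1+\frac{\alpha\varepsilon}{\beta}\Bigr)g_i(x).
\end{equation}
Indeed, the density bounds give $\alpha(1-g_i(x))\le1-e^{-x}\le x$ and $\beta(g_i(x-\varepsilon)-g_i(x))\ge(e^{\varepsilon}-1)e^{-x}\ge\varepsilon\alpha g_i(x)$.

We represent item $j$ by the column $x\in[0,\infty)^a$ with $g_i(x_i)=u_i(j)$ for all $i$, so \emph{smaller entries are better}. A bundle is then a matrix $X$ with $a$ rows. Its value $v(X)$ is the largest weight of a matching when entry $(i,j)$ has weight $g_i(X_{ij})$, and $v_{-i}(X)$ is the same maximum with row $i$ deleted. Vectors are compared coordinatewise, $|t|$ denotes $\sum_i t_i$, and $X+t$ is obtained by adding the vector $t$ to every column of $X$.

Call a matrix \emph{fresh} if its entries are independent $\Exp(1)$ variables. The matrix of all $m$ items is fresh. Our benchmark is the value of a fresh $a\times b$ matrix.

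Section~\ref{sec:picks} describes the distribution of the picks of class $p$. Section~\ref{sec:bounds} shows that the bundle of a rival is worth at most the benchmark, while the bundle of class $p$ beats it by a margin of order $a/b$. Section~\ref{sec:conc} shows that the standard deviation of the benchmark is much smaller than $a/b$. Section~\ref{sec:final} combines these facts.

\subsection{The Picks of One Class}\label{sec:picks}

This subsection uses only $m\ge n$, and it also applies when $p$ is the only class.

We begin with a single pick. Let $f=(f_1,\dots,f_a)$ be continuous, strictly decreasing functions on $[0,\infty)$. For real $s$, let $t_i(s)$ be the least $z\ge0$ with $f_i(z)\le s$, or $\infty$ if there is none. To \emph{scan} a non-negative matrix $Z$ with $f$ means to find the position $(i^*,j^*)$ with the largest \emph{score} $f_i(Z_{ij})$, to call this score $\gamma$, and to set $t=t(\gamma)$. The matrix $Z-t$ is then non-negative and vanishes at $(i^*,j^*)$.

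\begin{lemma}\label{lem:scan}
Let $Z$ be a fresh matrix with $\ell$ columns, let $\kappa>0$, and scan $Z/\kappa$ with $f$. Let $w$ be column $j^*$ of $Z-\kappa t$, and let $Z'$ consist of the other columns of $Z-\kappa t$. Then
\begin{itemize}
\item[\rm(i)] $Z'$ is fresh and independent of $(j^*,t,w)$;
\item[\rm(ii)] the law of $(t,w)$ depends only on $f$ and the product $\kappa\ell$;
\item[\rm(iii)] $|t|$ has distribution $\Exp(\kappa\ell)$.
\end{itemize}
\end{lemma}

\begin{proof}
A given position with score $s$ wins exactly when every other entry satisfies $Z_{ij}\ge\kappa t_i(s)$, up to ties of probability zero. Hence, by memorylessness, given $(i^*,j^*,\gamma)$ the entries of $Z-\kappa t$ other than the zero at $(i^*,j^*)$ are independent $\Exp(1)$ variables. This proves (i).

It also shows that the law of $(t,w)$ is determined by that of $(i^*,t)$. The latter pair is a function of the row minima of $Z/\kappa$, which are independent $\Exp(\kappa\ell)$ variables. This proves (ii).

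Finally, $\gamma\le s$ holds exactly when, for each $i$, the $i$th row minimum is at least $t_i(s)$. So $\gamma$ has distribution function $e^{-\kappa\ell|t(s)|}$. Since $\gamma$ has no atoms, $e^{-\kappa\ell|t(\gamma)|}$ is uniform on $[0,1]$, which proves (iii).
\end{proof}

Let $x^1,\dots,x^a$ be the columns that class $p$ picks, let $A_r=(x^1,\dots,x^r)$, and let $A=A_a$. Let $m_r$ be the number of items remaining just before the $r$th of these picks. By Proposition~\ref{prop:nw}, $m_r$ is not random.

Condition on the utilities of all other classes, so that each of their picks is determined by the list of earlier picks. The \emph{history} is this list together with the columns of the picked items. We construct \emph{thresholds} $0=\theta^0\le\theta^1\le\dots\le\theta^a$ with the following invariant.
\begin{itemize}
\item[$(*)$] Whenever class $p$ has made exactly $r$ picks, the history determines $\theta^r$. Given the history, the remaining items form a matrix $Z+\theta^r$ with $Z$ fresh.
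\end{itemize}
The invariant holds at the start. A pick by another class preserves it, since it deletes a column whose index is determined by the history.

Consider the $r$th turn of class $p$, when the remaining items form the matrix $Z+\theta^{r-1}$. An optimal matching covers every item in a bundle of size $r\le a$. Therefore the marginal value of a column $\theta^{r-1}+z$ for $A_{r-1}$ is $\max_i f^r_i(z_i)$, where
\begin{equation}\label{eq:f}
f^r_i(z_i)=g_i(\theta^{r-1}_i+z_i)+v_{-i}(A_{r-1})-v(A_{r-1}).
\end{equation}
So the class takes the column $j^*$ found by scanning $Z$ with $f^r$, and the winning score is $\gamma_r=v(A_r)-v(A_{r-1})$. Let $(t^r,w^r)$ be the pair from Lemma~\ref{lem:scan} with $\kappa=1$. The new threshold and the picked column are
\begin{equation}\label{eq:update}
\theta^r=\theta^{r-1}+t^r,\qquad x^r=\theta^r+w^r.
\end{equation}
The new history determines $\gamma_r$, and hence $t^r$. Lemma~\ref{lem:scan}(i) now shows that $(*)$ is preserved.

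This describes the law of the whole sequence $(t^r,w^r)_{r\le a}$. The first $r-1$ terms determine $f^r$ through \eqref{eq:f} and \eqref{eq:update}. Given these terms, the next one has the law in Lemma~\ref{lem:scan}(ii) with $f=f^r$ and $\kappa\ell=m_r$.

\begin{lemma}\label{lem:theta}
Let $h=\lceil a/3\rceil$.
\begin{itemize}
\item[\rm(i)] Appending to $A$ finitely many columns, each at least $\theta^a$, does not change its value.
\item[\rm(ii)] With probability at least $1-6/a$, more than $2a/3$ agents $i$ satisfy $\theta^h_i\ge\alpha/(6\beta m)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A column that is at least $\theta^r$ has marginal value at most $\max_i f^r_i(t^r_i)=\gamma_r$ for $A_{r-1}$. This applies to $x^{r+1},\dots,x^a$ and to the appended columns. Thus $x^1,\dots,x^a$ is a greedy sequence in the enlarged bundle, and Lemma~\ref{lem:greedy} gives the claim.

(ii) Put $d=1/(6\beta m)$. The number of pairs $(i,j)\in N_p\times I$ with $u_i(j)>1-d$ has mean and variance at most $a/6$. By Chebyshev's inequality, it is less than $a/3$ with probability at least $1-6/a$. In that case, an optimal matching of $A_h$ has an edge of weight at most $1-d$. Its other $h-1$ edges weigh at most $v(A_{h-1})$ in total, by Lemma~\ref{lem:greedy} with $J=A$. Hence $\gamma_h\le1-d$.

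An optimal matching of $A_{h-1}$ leaves $a-h+1>2a/3$ agents unmatched. Each such agent $i$ has $v_{-i}(A_{h-1})=v(A_{h-1})$, so $g_i(\theta^h_i)=f^h_i(t^h_i)\le\gamma_h\le1-d$. By \eqref{eq:g}, $\theta^h_i\ge\alpha d$.
\end{proof}

\subsection{Bounds on the Values of the Two Bundles}\label{sec:bounds}

Assume now the hypotheses of Theorem~\ref{thm:main} and $k\ge2$. Fix a class $q\ne p$, and let $B$ be the matrix of its final bundle, as seen by class $p$.

\begin{lemma}\label{lem:upper}
There is a coupling of $B$ with a fresh $a\times b$ matrix $Y$ such that $v(B)\le v(Y)$.
\end{lemma}

\begin{proof}
By $(*)$, each column that class $q$ takes is the current threshold plus a fresh column independent of the history so far. Dropping the thresholds can only raise the value, and it leaves a fresh matrix with $n_q$ columns. Append $b-n_q$ independent fresh columns to obtain $Y$.
\end{proof}

The next lemma is the main step. By Lemma~\ref{lem:scan}(ii), a pick from many items can be imitated by a pick from fewer items whose entries have been scaled down.

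\begin{lemma}\label{lem:lower}
Let $\rho=\alpha^2/(24\beta^2)$. There is a coupling of $A$ with a fresh $a\times b$ matrix $X$ such that, with probability at least $1-6/a$,
\[
v(A)\ge v(X)+\frac{\rho}{b}\Bigl(v(X)-\frac{2a}3\Bigr).
\]
\end{lemma}

\begin{proof}
For $r\le a$, put $\kappa_r=m_r/(b-r+1)$. Since $2\le k\le m/b$, we have $m_r\ge m-kr+1\ge\frac mb(b-r)+1$. Hence
\begin{equation}\label{eq:kappa}
\kappa_r-1\ge\Bigl(\frac mb-1\Bigr)\frac{b-r}{b-r+1}\ge0,
\qquad\text{and}\qquad
\kappa_r-1\ge\frac m{4b}\quad\text{if } r<b.
\end{equation}

\emph{Simulating the picks.} Start from a fresh $a\times b$ matrix $Z^0=X$. For $r=1,\dots,a$, define $f^r$ by \eqref{eq:f} and scan $Z^{r-1}/\kappa_r$ with $f^r$. Let $t^r$, $w^r$ and $Z^r$ be the resulting $t$, $w$ and $Z'$ of Lemma~\ref{lem:scan}, and define $\theta^r$ and $x^r$ by \eqref{eq:update}.

By Lemma~\ref{lem:scan}(i), $Z^{r-1}$ is fresh and independent of the earlier pairs $(t^s,w^s)$. It has $b-r+1$ columns, and $\kappa_r(b-r+1)=m_r$. By Lemma~\ref{lem:scan}(ii), the sequence $(t^r,w^r)_{r\le a}$ therefore has the same law as in the algorithm. This defines the coupling. Both parts of Lemma~\ref{lem:theta} are statements about this sequence, so they hold for the simulation as well.

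\emph{Comparing the columns.} Step $r$ subtracts $\kappa_rt^r$ from every column that is still present and then removes one column. The total subtracted in the first $r$ steps is $\theta^r+\eta^r$, where
\[
\eta^r=\sum_{s\le r}(\kappa_s-1)t^s .
\]
So the column removed at step $r$ was originally $w^r+\theta^r+\eta^r=x^r+\eta^r$. Each column that is never removed was originally at least $\theta^a+\eta^a$.

Form $X'$ from $X$ by subtracting $\eta^r$ from the column removed at step $r$, for each $r$, and subtracting $\eta^a$ from all other columns. By \eqref{eq:kappa}, $0\le\eta^1\le\dots\le\eta^a$, so $X'\le X$ entrywise. Moreover, $X'$ consists of the columns of $A$ and of columns that are at least $\theta^a$. Lemma~\ref{lem:theta}(i) gives $v(X')=v(A)$.

\emph{Measuring the gain.} Suppose that the event in Lemma~\ref{lem:theta}(ii) occurs. Since $h<a\le b$, \eqref{eq:kappa} gives $\eta^h\ge\frac m{4b}\theta^h$. Put $\varepsilon=\alpha/(24\beta b)$. Then $X'_{ij}\le X_{ij}-\varepsilon$ holds everywhere outside fewer than $a/3$ rows and the $h-1<a/3$ columns that were removed first.

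At most $2a/3$ edges of an optimal matching of $X$ meet these rows and columns, so its other edges have total weight at least $v(X)-2a/3$. Use the same matching in $X'$. No edge loses weight, and by \eqref{eq:g} each of those other edges grows by a factor of at least $1+\alpha\varepsilon/\beta=1+\rho/b$. This proves the lemma.
\end{proof}

\subsection{Concentration of the Benchmark}\label{sec:conc}

\begin{lemma}\label{lem:conc}
Let $X$ be a fresh $a\times b$ matrix with $2\le a\le b$. Then
\[
\E[v(X)]\ge a-O(\log a)
\qquad\text{and}\qquad
\Var[v(X)]=O\left(\frac{a^2}{b^2}\cdot\frac{(\log a)^2}{\sqrt a}\right).
\]
\end{lemma}

\begin{proof}
Put $\delta_i=1+v_{-i}(X)-v(X)$ and $S=\sum_i\delta_i$. Deleting the edge of agent $i$ from a fixed optimal matching shows that this edge has weight at least $1-\delta_i$. Hence $\delta_i\ge0$ and $v(X)\ge a-S$. The Efron--Stein inequality, applied to the rows with $V_i=1+v_{-i}(X)$, gives
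\begin{equation}\label{eq:ES}
\Var[v(X)]\le\E\Bigl[\sum_i\delta_i^2\Bigr].
\end{equation}

\emph{The sum $S$ is small.} Let class $p$ pick alone from the columns of $X$. We use the notation of Section~\ref{sec:picks} for this instance, in which $m_r=b-r+1$. The unpicked columns are at least $\theta^a$. By Lemma~\ref{lem:theta}(i), appending the column $\theta^a$ to $X$ therefore does not change its value. Giving that column to agent $i$ shows that $v_{-i}(X)+g_i(\theta^a_i)\le v(X)$, so $\delta_i\le\theta^a_i/\alpha$ by \eqref{eq:g}. Thus $\alpha S\le\sum_r|t^r|$, where $|t^r|$ has distribution $\Exp(b-r+1)$ by Lemma~\ref{lem:scan}(iii). The triangle inequality in $L^4$ and the bound $b-r+1\ge\frac ba(a-r+1)$ give
\begin{equation}\label{eq:S}
\E[S^4]^{1/4}=O\Bigl(\sum_{r=1}^a\frac1{b-r+1}\Bigr)=O\Bigl(\frac ab\log a\Bigr).
\end{equation}
Since $v(X)\ge a-S$, this proves the bound on the mean.

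\emph{No single term is large.} Put $c_{ij}=1-g_i(X_{ij})$. Fix $i$ and a matching that attains $v_{-i}(X)$. If column $j$ is unused, giving it to $i$ shows that $\delta_i-c_{ij}\le0$. If column $j$ is matched to agent $i'$, giving it to $i$ instead shows that $v_{-i'}(X)\ge v_{-i}(X)-c_{ij}$, that is, $\delta_i-c_{ij}\le\delta_{i'}$. Different columns have different partners, so
\begin{equation}\label{eq:swap}
\sum_j\max(\delta_i-c_{ij},0)\le S.
\end{equation}

In each row, the expected number of entries with $c_{ij}\le\sqrt a/b$ is at least $\alpha\sqrt a$. Let $\mathcal F$ be the event that some row has fewer than $\alpha\sqrt a/2$ such entries. By the Chernoff bound, $\Prob[\mathcal F]\le ae^{-\alpha\sqrt a/8}=O(1/a)$. Outside $\mathcal F$, \eqref{eq:swap} gives $\delta_i\le\sqrt a/b+2S/(\alpha\sqrt a)$ for every $i$. Since $\sum_i\delta_i^2\le S\max_i\delta_i\le S^2$, we obtain
\[
\sum_i\delta_i^2\le\frac{\sqrt a}{b}\,S+\frac{2S^2}{\alpha\sqrt a}+S^2\mathbf 1_{\mathcal F}.
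\]
By the Cauchy--Schwarz inequality, the last term has expectation at most $\E[S^4]^{1/2}\,\Prob[\mathcal F]^{1/2}$. By \eqref{eq:S}, each of the three terms thus has expectation $O\bigl((a/b)^2(\log a)^2/\sqrt a\bigr)$. The variance bound follows from \eqref{eq:ES}.
\end{proof}

\subsection{Putting All the Pieces Together}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $m\ge kb\ge n$, the output is almost surely non-wasteful by Proposition~\ref{prop:nw}. We may assume that $k\ge2$ and that $n_{\min}$ exceeds a large constant depending on $\alpha$ and $\beta$, as otherwise there is nothing left to prove.

Fix classes $p\ne q$ as above. Let $\mu$ and $\sigma^2$ be the mean and variance of the benchmark, and put $\Delta=\rho a/(12b)\le1$. By Lemma~\ref{lem:conc}, $\mu-\Delta\ge5a/6$. If $v(X)\ge\mu-\Delta$ and the inequality of Lemma~\ref{lem:lower} holds, then
\[
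v(A)\ge\mu-\Delta+\frac\rho b\cdot\frac a6=\mu+\Delta .
\]
Lemmas~\ref{lem:upper} and~\ref{lem:lower} and Chebyshev's inequality therefore give
\[
\Prob[v(A)<\mu+\Delta]\le\frac6a+\frac{\sigma^2}{\Delta^2},
\qquad
\Prob[v(B)>\mu+\Delta]\le\frac{\sigma^2}{\Delta^2}.
\]
Class $p$ can envy class $q$ only if one of these two events occurs. By Lemma~\ref{lem:conc}, this has probability $O((\log a)^2/\sqrt a)$. The function $(\log a)^2/\sqrt a$ is decreasing for large $a$, and $a\ge n_{\min}$. A union bound over the fewer than $k^2$ ordered pairs of classes completes the proof.
\end{proof}

\section{Conclusion}

For PDF-bounded utilities and $m\ge k\max_p n_p$, a comparison with one fresh matrix shows that a large class is unlikely to envy a given rival under round-robin. The restriction on the number of classes comes only from the union bound and our polynomial tail estimates. It would be interesting to determine how many classes can be allowed, and what happens when $n\le m<k\max_p n_p$, where the scaling factors $\kappa_r$ may fall below $1$.

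\appendix

\section{Omitted Material From Section~\ref{sec:model}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
We use induction on $r$, the case $r=0$ being trivial. Let $M$ be an optimal matching of $A_{r-1}$. By induction, it is a heaviest $(r-1)$-edge matching between $N_p$ and $J$. Let $M'$ be a heaviest $r$-edge matching.

Some component $P$ of the symmetric difference $M\triangle M'$ is a path with one more edge from $M'$ than from $M$. The matchings $M\triangle P$ and $M'\triangle P$ together weigh as much as $M$ and $M'$ together. The matching $M'\triangle P$ has $r-1$ edges, so it is no heavier than $M$. Hence $M\triangle P$ is at least as heavy as $M'$.

The items covered by $M\triangle P$ are those of $A_{r-1}$ and one further item $j$. So the weight of $M'$ is at most $v_p(A_{r-1}\cup\{j\})\le v_p(A_r)$. The reverse inequality holds because $v_p(A_r)$ is attained by an $r$-edge matching. The last claim follows because $v_p(J)$ is attained by an $n_p$-edge matching.
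\end{proof}

\end{document}
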